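# Smoothed Analysis with $k$-wise Smooth Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Roughgarden and Shetty showed that a class of VC dimension $d$ can be learned online with regret $\tilde O\big(\sqrt{dT\ln(T/d\sigma)}+d\ln(T/d\sigma)\big)$ when each instance has density at most $1/\sigma$ *given the entire past*. We show that conditioning on the entire past is unnecessary. Call an adversary *$k$-wise $\sigma$-smooth* if any $s\le k$ of its instances have joint density at most $\sigma^{-s}$. Its labels are arbitrary, and its first $k$ instances may determine all the others.

- **Upper bound.** For $k\ge 2d$, a proper algorithm has regret $O\big(\sqrt{dT\ln(e/\sigma)}\big)$. For every $k>d$, its regret is $O\big(\sqrt{\kappa dT\ln(e\kappa/\sigma)}\big)$, where $\kappa=k/(k-d)$.
- **Exact asymptotics.** If $\ln T\ll\ln(1/\sigma)\ll T/(\kappa d)$, the minimax regret is $(1+o(1))\sqrt{\kappa dT\ln(1/\sigma)/2}$. In the original adaptive model the same formula holds with $\kappa=1$, and $\ln T$ in the condition can be replaced by $\ln(2d)$.
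- **A threshold at $k=d+1$.** For $k=d$, the minimax regret is polynomially larger than $\sqrt T$ for every fixed $\sigma<1$. For $k<d$, it is linear even when the instances are $k$-wise independent and uniform.

## 1 Introduction

**Smoothed online learning.** Online classification against a worst-case adversary requires finite Littlestone dimension [BPS09], which rules out even thresholds on a line. Smoothed analysis avoids this obstacle by making the adversary randomize [RST11, HRS20]. An *adaptive $\sigma$-smooth* adversary draws each instance from a distribution that may depend on the history, but whose density is at most $1/\sigma$. The main learning theorem of Haghtalab, Roughgarden and Shetty [HRS21, Theorem 3.1] states that every class of VC dimension $d$ then admits expected regret

$$\tilde O\Big(\sqrt{dT\ln\tfrac{T}{d\sigma}}+d\ln\tfrac{T}{d\sigma}\Big).\tag{1}$$

**How much randomness is needed?** The hypothesis behind (1) asks for fresh randomness in every round. Later work replaced the density bound by a bound on an $f$-divergence [BP23], or by a general bound on the mass of small sets [BK25, BSR26]. These models still constrain each instance conditionally on all earlier ones. They do not capture noise generated from a short seed, or an adversary that inspects a random sample before deciding how to order it. We ask whether it suffices for every *small group* of instances to be smooth, and how small the groups can be.

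**The challenge of limited smoothness.** The proof of (1) couples the adversary's instances to a larger i.i.d. sample that contains them. No such coupling need exist in our setting.

For example, let $2\le k<T\ll p$, and let $x_t=P(t)$ for a random polynomial $P$ of degree less than $k$ over $\mathbb F_p$. Any $k$ instances are independent and uniform. However, the first $k+1$ satisfy a fixed linear equation, and they are distinct with high probability. An i.i.d. sample of size $n$ contains such a tuple with probability at most $n^{k+1}/p$. Moreover, after round $k$ every conditional distribution is a point mass.

**Our approach: covers whose errors avoid most tuples.** An ordinary cover gives each hypothesis a proxy so that each error region has small measure. We require that a random $k$-tuple is unlikely to lie inside *any* error region. We prove that finite covers with this property exist as soon as $k>d$, and we bound their size. Counting tuples then replaces the coupling. A chaining algorithm over these covers removes the horizon from the logarithm.

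### 1.1 Overview of the Results

Let $\mathcal U$ be a known probability measure on $\mathcal X$, such as the uniform distribution. Let $\mathcal H$ be a class of measurable binary functions with VC dimension at most $d$, where $1\le d\le T$. We take $\mathcal H$ to be countable to avoid measurability questions.

In round $t$, the learner draws $h_t\in\mathcal H$ using fresh randomness. The adversary chooses $(x_t,y_t)$ from the past and its private randomness, without seeing $h_t$. With $\mathrm{err}_t(h)=\mathbb I[h(x_t)\ne y_t]$, define

$$\mathrm{Regret}=\sum_{t=1}^T\mathrm{err}_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\mathrm{err}_t(h).$$

**Definition 1.1 ($k$-wise smoothness).** Let $\sigma\in(0,1]$ and $k\in\{1,2,\dots,\infty\}$, and write $x_S=(x_t)_{t\in S}$. An adversary is *$k$-wise $\sigma$-smooth* if, against every learner,

$$\Pr[x_S\in A]\le\sigma^{-s}\,\mathcal U^s(A)\tag{2}$$

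for all $S\subseteq[T]$ of size $s\le k$ and all measurable $A\subseteq\mathcal X^s$. It is *$k$-wise $\sigma$-smooth on average* if, for each $s\le k$ and each permutation-invariant $A$, inequality (2) holds after averaging over the sets $S$ of size $s$.

An adaptive $\sigma$-smooth adversary satisfies (2) for every $S$. Indeed, the law of $x_t$ given any subset of earlier instances is a mixture of $\sigma$-smooth laws.

The averaged condition also allows foresight. Suppose the adversary sees a pool of $n$ points that are $k$-wise independent with law $\mathcal U$, and presents any $T$ entries of the pool, each once, in any order. Since $\binom ns/\binom Ts\le(en/T)^s$, it is $k$-wise $T/(en)$-smooth on average.

Throughout, we set

$$\kappa=\frac{k}{k-d}\quad\text{for }d<k<\infty,$$

with $\kappa=1$ for $k=\infty$ and $\kappa=\infty$ for $k\le d$. Thus $\kappa\le d+1$ for $k>d$, and $\kappa\le2$ for $k\ge2d$.

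| Adversary | [HRS21] | This paper |
|---|---|---|
| Adaptive $\sigma$-smooth | between $\Omega\big(\sqrt{dT\ln(1/d\sigma)}\big)$ and (1) | $(1+o(1))\sqrt{dT\ln(1/\sigma)/2}$ |
| $k$-wise, $k>d$ | not covered | $(1+o(1))\sqrt{\kappa dT\ln(1/\sigma)/2}$ |
| $d$-wise | not covered | $\Omega(T)$ for $\sigma\le cT^{-4}$; $\Omega_{d,\sigma}(T^{d/(2d-1)})$ for fixed $\sigma<1$ |
| $k$-wise, $k<d$ | not covered | at least $T/4$, even for $\sigma=1$ |

*Table 1. Minimax regret over classes of VC dimension at most $d$. Theorem 3.2 gives the ranges in which the asymptotic formulas hold.*

**Theorem 3.1** (Informal). *If $k>d$, a proper algorithm has expected regret $O\big(\sqrt{\kappa dT\ln(e\kappa/\sigma)}\big)$ against every adversary that is $k$-wise $\sigma$-smooth on average.*

Taking $k=2d$ gives a stronger conclusion than (1) from a weaker hypothesis. The next result shows that the factor $\kappa$ is necessary.

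**Theorem 3.2** (Informal). *For $\sigma\le cT^{-4}$, this bound is optimal up to an absolute constant for every $d$ and $k$. For superpolynomially small $\sigma$, the algorithm's leading constant is optimal too.*

The requirement $k>d$ cannot be dropped, even for $\sigma$ close to $1$.

**Theorem 4.1** (Informal). *Fix $d$ and $\sigma<1$. If $k\le d$, the minimax regret exceeds $\sqrt T$ by a polynomial factor.*

Hence, for fixed $d$, $k$ and $\sigma<1$, the minimax regret is $O(\sqrt T)$ if and only if $k\ge d+1$.

Like (1), our upper bound is statistical: the algorithm knows the parameters and need not be efficient. The hard classes for finite $k$ depend on $T$. For constant $\sigma$, we do not determine the exact rate at $k=d\ge2$, or the optimal dependence on $\kappa$.

## 2 Overview of the Techniques

### 2.1 Thin Covers: Definition and Theorem Statement

Write $h\triangle h'$ for the set on which $h$ and $h'$ disagree.

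**Definition 2.1 (Thin cover).** A map $\pi:\mathcal H\to\mathcal H$ with finite image is a *$(k,\delta)$-thin cover* if the set

$$B_\pi=\bigcup_{h\in\mathcal H}\big(h\triangle\pi(h)\big)^k\subseteq\mathcal X^k$$

satisfies $\mathcal U^k(B_\pi)\le\delta^k$.

**Theorem 2.2.** *Let $d<k<\infty$, $\delta\in(0,1]$ and $\ell_\delta=\ln(16\kappa/\delta)$. There is a $(k,\delta)$-thin cover with*

$$\ln|\pi(\mathcal H)|\le\kappa d\,(\ell_\delta+C\ln\ell_\delta),$$

*where $C$ is an absolute constant.*

As a warm-up, round thresholds on $[0,1]$ to a grid of width $1/r$. Two points lie in a common error region only if they share a grid cell, which has probability $1/r$. So about $\delta^{-2}$ proxies give a $(2,\delta)$-thin cover, in agreement with $\kappa d=2$.

In general, we let $\pi(h)$ depend only on the values of $h$ on a $1/r$-net. Among $kr$ fresh random points, a $k$-tuple in $B_\pi$ has probability at least $4^{-k}$ of being *exactly* the trace of an error region. There are about $r^k$ tuples. There are only about $r^d$ traces, because the trace of $h\triangle\pi(h)$ is determined by the values of the single function $h$ on the net and the fresh points. Thus $\mathcal U^k(B_\pi)$ is at most about $r^{d-k}$.

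This count follows the method of Clarkson and Shor [CS89]. Counting $h$ and its proxy separately would give the exponent $2d$ and miss the threshold. The full proof is in Appendix B.

### 2.2 Applying Thin Covers

The cost of replacing hypotheses by their proxies is at most

$$M(\pi)=\max_{h\in\mathcal H}\big|\{t:x_t\in h\triangle\pi(h)\}\big|.$$

We bound it through a binomial moment, as in tail bounds under limited independence [SSS95].

**Lemma 2.3.** *If $\pi$ is $(k,\delta)$-thin and the adversary is $k$-wise $\sigma$-smooth on average, then $\mathbb E[M(\pi)]\le k+T\delta/\sigma$.*

*Proof.* Write $M=M(\pi)$. At least $\binom Mk$ sets $S$ of size $k$ have $x_S\in B_\pi$. Since $B_\pi$ is permutation invariant,

$$\mathbb E\binom Mk\le\binom Tk(\delta/\sigma)^k.$$

Multiplying by $k!$ gives $\mathbb E[(M-k)_+^k]\le(T\delta/\sigma)^k$. Jensen's inequality finishes the proof. ∎

## 3 Regret Bounds against $k$-wise Smooth Adversaries

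**Theorem 3.1 (Regret upper bound).** *Let $d<k\le\infty$ and $\ell=\ln(16\kappa/\sigma)$. There is an algorithm playing hypotheses in $\mathcal H$ such that, against every adversary that is $k$-wise $\sigma$-smooth on average,*

$$\mathbb E[\mathrm{Regret}]\le\Big(1+\frac{C\ln\ell}{\ell}\Big)\sqrt{\frac{\kappa dT\ell}{2}}+C\kappa d\ell,$$

*where $C$ is an absolute constant. Since regret is at most $T$, it follows that $\mathbb E[\mathrm{Regret}]=O(\sqrt{\kappa dT\ell})$.*

Let $R_k(T,d,\sigma)$ be the minimax expected regret against $k$-wise $\sigma$-smooth adversaries, maximized over $(\mathcal X,\mathcal U,\mathcal H)$ with VC dimension at most $d$. Define $R_{\rm ad}$ in the same way for adaptive $\sigma$-smooth adversaries.

**Theorem 3.2 (Matching lower bounds).**

*(a) There is an absolute constant $c>0$ such that, for all $k\ge1$ and $\sigma\le cT^{-4}$,*

$$R_k=\Theta\Big(\min\big\{T,\sqrt{\kappa dT\ln(1/\sigma)}\big\}\Big).$$

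*(b) Along any sequence of parameters with $k>d$, $\sigma\to0$, $\ln T=o(\ln(1/\sigma))$ and $\kappa d\ln(1/\sigma)=o(T)$,*

$$R_k=(1+o(1))\sqrt{\kappa dT\ln(1/\sigma)/2}.$$

*(c) Along any sequence with $\sigma\to0$, $\ln d=o(\ln(1/\sigma))$ and $d\ln(1/\sigma)=o(T)$,*

$$R_{\rm ad}=(1+o(1))\sqrt{dT\ln(1/\sigma)/2}.$$

All lower bounds in this paper also apply to improper learners that see $x_t$ before predicting.

### 3.1 The Existing Approach and Its Need for Conditional Smoothness

The algorithm of [HRS21] runs Hedge on a single cover. For a proxy map $\pi$, its expected regret is

$$O\big(\sqrt{T\ln|\pi(\mathcal H)|}\big)+\mathbb E[M(\pi)].$$

Conditional smoothness enters only through the coupling that bounds the second term. Theorem 2.2 and Lemma 2.3, with $k=2d$ and $\delta=\sigma d/T$, therefore already prove (1) for $2d$-wise smooth adversaries.

To remove $T$ from the logarithm, we use covers at several scales. We cannot take expectations over $x_t$ given the past, so we need a regret inequality that holds for every sequence.

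### 3.2 Reducing Regret to Cover Errors via Chaining

The algorithm below uses known ingredients: chaining [GG15, CGGG17], the Prod update [CMS07], entropic projection onto a polytope [KWK10, KvE15], and coordinate-dependent learning rates [CLW21].

**Lemma 3.3.** *Let $\pi_0,\dots,\pi_J:\mathcal H\to\mathcal H$ have finite images, and put $M_j=M(\pi_j)$. Fix positive numbers $V_1,\dots,V_J$ and $L_0,\dots,L_J$ with*

$$L_0\ge\ln|\pi_0(\mathcal H)|,\qquad L_j\ge\ln|\pi_j(\mathcal H)|+\ln|\pi_{j-1}(\mathcal H)|\quad(j\ge1).$$

*There is a proper algorithm such that, whenever $\mathbb E[M_j+M_{j-1}]\le V_j$ for all $j\ge1$,*

$$\mathbb E[\mathrm{Regret}]\le L_0+\sqrt{L_0T/2}+\sum_{j=1}^J\big(L_j+\sqrt{2L_jV_j}\big)+\mathbb E[M_J].$$

*Proof.* Associate with $h$ the *links* $g_0(h)=\pi_0(h)$ and $g_j(h)=(\pi_j(h),\pi_{j-1}(h))$ for $j\ge1$. Let $E_j$ be the set of links of level $j$, so $\ln|E_j|\le L_j$. Let $E$ be the disjoint union of these sets. Give the links costs

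$$c_t(v)=\mathrm{err}_t(v)-\tfrac12\ \text{ on }E_0,\qquad c_t(v,v')=\mathrm{err}_t(v)-\mathrm{err}_t(v')\ \text{ on }E_j,\ j\ge1.$$

If $\chi_h\in\{0,1\}^E$ indicates the links of $h$, then

$$\langle\chi_h,c_t\rangle=\mathrm{err}_t(\pi_J(h))-\tfrac12.\tag{3}$$

Let $\mathcal P$ be the convex hull of the vectors $\chi_h$. Put $V_0=T/4$, $\nu_j=\sqrt{2L_j/V_j}$ and $\eta_j=\nu_j/(1+\nu_j)$. Define the Bregman divergence

$$D(Q,P)=\sum_{j=0}^J\frac1{\eta_j}\sum_{g\in E_j}\Big(Q(g)\ln\frac{Q(g)}{P(g)}-Q(g)+P(g)\Big).$$

> Initialize $\tilde P_1(g)=1/|E_j|$ for $g\in E_j$. In round $t$:
>
> 1. Let $P_t$ minimize $D(\cdot,\tilde P_t)$ over $\mathcal P$.
> 2. Draw $h$ from a distribution with $\mathbb E[\chi_h]=P_t$, and play $h_t=\pi_J(h)$.
> 3. Set $\tilde P_{t+1}(g)=P_t(g)(1-\eta_jc_t(g))$ for $g\in E_j$.

The polytope $\mathcal P$ contains a strictly positive vector, and $z\ln z$ has slope $-\infty$ at zero. Hence all iterates are strictly positive. The Pythagorean inequality for Bregman projections gives $D(\chi_h,P_t)\le D(\chi_h,\tilde P_t)$ for every $h$.

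For $|z|<1$, the power series of the logarithm gives $-\ln(1-z)\le z+z^2/(2(1-|z|))$. Since $|c_t|\le1$,

$$\begin{aligned}
D(\chi_h,\tilde P_{t+1})-D(\chi_h,P_t)
&=-\sum_j\frac{\ln\big(1-\eta_jc_t(g_j(h))\big)}{\eta_j}-\langle P_t,c_t\rangle\\
&\le\langle\chi_h-P_t,c_t\rangle+\sum_j\frac{\nu_j}2\,c_t(g_j(h))^2.
\end{aligned}$$

Also $D(\chi_h,\tilde P_1)=\sum_j\eta_j^{-1}\ln|E_j|$. Summing over $t$, we obtain for every sequence and every $h$

$$\sum_t\langle P_t-\chi_h,c_t\rangle\le\sum_{j=0}^J\Big(L_j+\frac{L_j}{\nu_j}+\frac{\nu_j}2\sum_tc_t(g_j(h))^2\Big).$$

The inner sum equals $T/4$ for $j=0$, and is at most $M_j+M_{j-1}$ for $j\ge1$. Take $h$ to be the best hypothesis in hindsight, and note that the total losses of $h$ and $\pi_J(h)$ differ by at most $M_J$. By (3), $\mathbb E[\mathrm{err}_t(h_t)]=\mathbb E\langle P_t,c_t\rangle+\frac12$. Taking expectations and substituting $\nu_j$ proves the lemma. ∎

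### 3.3 Proof of Theorem 3.1

Note that $\ell\ge\ln16>e$. We may assume $k\le2d\ell$. Otherwise, replace $k$ by the smaller value $k'=d\lceil\ell\rceil\le2d\ell$. Its parameters satisfy $\kappa\le\kappa'\le1+2/\ell$ and $\ell\le\ell'\le\ell+1$, so the bound for $k'$ implies the bound for $k$ with a larger $C$.

Put $L=\kappa d\ell$ and $\tau=T/\ell^2$. Let $J\ge0$ be the smallest integer with $\tau2^{-J}\le L$. For $0\le j\le J$, let $\pi_j$ be the cover from Theorem 2.2 with $\delta_j=\sigma2^{-j}/\ell^2$. Since $\ell_{\delta_j}=\ell+2\ln\ell+j\ln2$, we can take

$$L_0=L\big(1+C'\ln\ell/\ell\big),\qquad L_j=C'jL\quad(j\ge1)$$

for an absolute constant $C'$.

Lemma 2.3 gives $\mathbb E[M_j]\le2L+\tau2^{-j}$. In particular, $\mathbb E[M_J]\le3L$. For $1\le j\le J$, minimality of $J$ gives $L<2\tau2^{-j}$. We can therefore take $V_j=11\tau2^{-j}$, and

$$L_j+\sqrt{2L_jV_j}=O\big(j2^{-j/2}\sqrt{L\tau}\big).$$

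These terms sum to $O(\sqrt{LT}/\ell)$. Lemma 3.3 now yields

$$\mathbb E[\mathrm{Regret}]\le\sqrt{L_0T/2}+O(\sqrt{LT}/\ell)+O(L),$$

which is the claimed bound. ∎

### 3.4 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1, using $\kappa\le d+1\le T+1$ when $k>d$, and from the trivial bound $T$.

For the lower bounds we run $d$ threshold searches, as in [HRS21]. We also shift them by a common random vector and tilt the instances into general position. The shift then supplies the randomness for any $d$ instances, so only $k-d$ instances in a $k$-tuple pay for the precision of the search.

**The class.** Given a finite set $I$, nonzero vectors $a_\iota\in[0,\infty)^d$ for $\iota\in I$, and $R>0$, let $\mathcal U$ be uniform on $\mathcal X=I\times[0,R]$. Define

$$h_\theta(\iota,b)=\mathbb I[b\le\langle a_\iota,\theta\rangle],\qquad\theta\in\mathbb Q^d.\tag{4}$$

On a finite sample, any real $\theta$ behaves like a slightly larger rational vector, so we may use real comparators.

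This class has VC dimension at most $d$. Given $d+1$ points $(\iota_l,b_l)$, choose $w\ne0$ with $\sum_lw_la_{\iota_l}=0$. Choose its sign so that either $\sum_lw_lb_l>0$, or this sum is zero and some $w_l<0$. Suppose $h_\theta$ equals $1$ exactly where $w_l>0$. Then every term on the left of

$$\sum_lw_l\big(\langle a_{\iota_l},\theta\rangle-b_l\big)=-\sum_lw_lb_l$$

is nonnegative, and the terms with $w_l<0$ are positive. This is a contradiction.

**One search.** We use Horstein's noisy bisection [Hor63]. Fix $\alpha\in(0,1/4]$ and an integer $n\ge1$, and put

$$\Lambda=2\alpha^{-3},\qquad\lambda=e^{-(1+3\alpha)\Lambda},\qquad\gamma=\sqrt{\frac{2\Lambda}{n+2\Lambda}}.$$

Draw a target $u$ uniformly from $[0,1]$. In step $s\le n$, the query $q_s$ is the median of $u$ given the earlier labels. The label is $\mathbb I[q_s\le u]$, flipped independently with probability $(1-\gamma)/2$. Appendix C proves the following.

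**Claim 3.4.** *The labels are independent fair coins, and $\Pr[|u-q_s|\le4\lambda]\le\alpha$ for every $s\le n$.*

**The adversary.** Fix an integer $1\le m\le T/d$, and let $n=\lfloor T/(dm)\rfloor$. There are $m$ phases, each consisting of $d$ consecutive searches of length $n$. All searches are independent. Let $u_i\in[0,1]^d$ be the vector of targets in phase $i$. Independently, draw $\theta_0$ uniformly from $[0,1]^d$ and $\xi_1,\dots,\xi_T$ uniformly from $[0,1]$. Set

$$\theta_i=\theta_{i-1}+\lambda^{i-1}u_i.$$

Suppose round $t$ belongs to search $j=j(t)$ of phase $i$, and its query is $q$. It uses a deterministic index $\iota_t$, chosen below, whose vector $a=a_{\iota_t}$ satisfies $\|a-e_j\|_1\le\lambda$. The adversary presents the label of the search together with

$$x_t=(\iota_t,b_t),\qquad b_t=\langle a,\theta_{i-1}\rangle+\lambda^{i-1}q+\lambda^m\xi_t.$$

As $\lambda<1/3$, we have $b_t\in[0,5]$, so we take $R=5$. The last $T-dmn$ rounds have independent uniform instances and fair labels.

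**Its regret.** An instance depends only on $\theta_0$, the noise, earlier labels, and targets of *earlier* phases. Thus $y_t$ is a fair coin given $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. Every learner has expected loss $T/2$.

For the comparator $h_{\theta_m}$, observe that

$$\lambda^{1-i}\big(\langle a,\theta_m\rangle-b_t\big)=(u_{i,j}-q)+\langle a-e_j,u_i\rangle+\sum_{l>i}\lambda^{l-i}\langle a,u_l\rangle-\lambda^{m+1-i}\xi_t.$$

The last three terms have total absolute value at most $\lambda+\lambda\frac{1+\lambda}{1-\lambda}+\lambda\le4\lambda$. So $h_{\theta_m}(x_t)=\mathbb I[q\le u_{i,j}]$ whenever $|u_{i,j}-q|>4\lambda$.

The label flip in round $t$ is independent of $\theta_m$, $x_t$, $q$ and the targets. By Claim 3.4, the comparator errs in this round with probability at most $(1-\gamma)/2+\alpha\gamma$. Hence

$$\mathbb E[\mathrm{Regret}]\ge(1-2\alpha)\,dmn\sqrt{\frac{\Lambda}{2(n+2\Lambda)}}.\tag{5}$$

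**Claim 3.5.** *The vectors and indices can be chosen so that the adversary is*

*(i) adaptive $\sigma$-smooth, if $5d\lambda^{-m}\le1/\sigma$;*

*(ii) $k$-wise $\sigma$-smooth, if $20T^3\lambda^{-1-m/\kappa}\le1/\sigma$.*

*Proof.* For (i), take $I=[d]$, $a_j=e_j$ and $\iota_t=j(t)$. Because of $\xi_t$, the density of $x_t$ given the past is at most $5d\lambda^{-m}$ with respect to $\mathcal U$.

For (ii), we use the moment curve modulo a prime, a device going back to Erdős (see [Rot51]). Choose a prime $p\in[T,2T]$. Let $v_t\in\{0,\dots,p-1\}^d$ be $(1,t,\dots,t^{d-1})$ reduced modulo $p$, and put $K=pd\lceil1/\lambda\rceil\le4T^2/\lambda$. Take

$$I=[T],\qquad\iota_t=t,\qquad a_t=e_{j(t)}+v_t/K,$$

where $j(t)=1$ for $t>dmn$. Then $\|a_t-e_{j(t)}\|_1\le\lambda$, and $Ka_t$ is an integer vector congruent to $v_t$ modulo $p$.

The final rounds are independent and uniform, so it suffices to consider $S\subseteq[dmn]$ of size $s\le k$. Choose $S_0\subseteq S$ of size $s_0=\min(s,d)$. The first $s_0$ coordinates of the vectors $Ka_t$, $t\in S_0$, form an invertible Vandermonde matrix modulo $p$. The corresponding determinant for the vectors $a_t$ therefore has absolute value at least $K^{-s_0}$.

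Condition on all searches, on the last $d-s_0$ coordinates of $\theta_0$, and on $(\xi_t)_{t\in S_0}$. Then $(b_t)_{t\in S}$ is an affine function of $s$ independent uniform variables: the first $s_0$ coordinates of $\theta_0$, and $(\xi_t)_{t\in S\setminus S_0}$. Its matrix is block triangular, with determinant at least $K^{-s_0}\lambda^{m(s-s_0)}$ in absolute value.

Since $s-s_0\le s/\kappa$, the density of $x_S$ with respect to $\mathcal U^s$ is at most

$$(5T)^sK^{s_0}\lambda^{-m(s-s_0)}\le\big(20T^3\lambda^{-1-m/\kappa}\big)^s.\qquad∎$$

**Choosing the parameters.** For (a), take $\alpha=1/4$, $c=(\lambda/20)^4$ and

$$m=\Big\lfloor\min\Big\{\frac Td,\ \frac{\kappa\ln(1/\sigma)}{4\ln(1/\lambda)}\Big\}\Big\rfloor\ge1.$$

Then $20T^3/\lambda\le\sigma^{-3/4}$ and $\lambda^{-m/\kappa}\le\sigma^{-1/4}$, so Claim 3.5(ii) applies. Here $\Lambda$ is an absolute constant and $n\ge\max\{1,T/(2dm)\}$. Thus (5) is $\Omega(\sqrt{dmT})$, which proves (a), including the case $k\le d$.

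For (b), fix $\alpha$ and take the largest $m$ allowed by Claim 3.5(ii). The hypotheses give

$$m\Lambda=(1+o(1))\frac{\kappa\ln(1/\sigma)}{1+3\alpha},\qquad n\to\infty,\qquad dmn=(1-o(1))T.$$

The right side of (5) is then

$$(1+o(1))\frac{1-2\alpha}{\sqrt{1+3\alpha}}\sqrt{\kappa dT\ln(1/\sigma)/2}.$$

Letting $\alpha\to0$ proves (b). The same calculation with Claim 3.5(i) and $\kappa=1$ proves (c). ∎

## 4 Adversaries below the Threshold

Theorem 3.2(a) gives linear regret for $k\le d$ when $\sigma$ is polynomially small. We now show that the $\sqrt T$ rate also fails for $\sigma$ close to $1$.

**Theorem 4.1.**

*(a) For $d\ge2$, we have $R_{d-1}(T,d,1)\ge T/4$.*

*(b) For $d\ge1$ and $\sigma<1$, there is $c_{d,\sigma}>0$ such that $R_d(T,d,\sigma)\ge c_{d,\sigma}T^{d/(2d-1)}$ for all large $T$.*

Both proofs use noiseless binary search. Given bits $y_1,\dots,y_N$, put

$$z_s=2^{N-s}+\sum_{l<s}y_l2^{N-l},\qquad z^*=\sum_{l\le N}y_l2^{N-l}.\tag{6}$$

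The $z_s$ are distinct elements of $[2^N]$. Each depends only on earlier bits, and $y_s=\mathbb I[z_s\le z^*]$.

### 4.1 Proof of Theorem 4.1(a)

We modify the polynomial construction of limited independence [Jof74] so that the top coefficient encodes an ordering. Let $n=2^T$, choose a prime $p\ge n!$, and let $\mathcal U$ be uniform on $[n]\times\mathbb F_p$. Assign distinct elements $c_\phi\in\mathbb F_p$ to the permutations $\phi$ of $[n]$. For every polynomial $P$ of degree at most $d-1$ whose coefficient of degree $d-1$ is some $c_\phi$, include the hypotheses

$$h_{P,r}=\{(\phi(i),P(\phi(i))):1\le i\le r\},\qquad0\le r\le n.$$

Suppose $d+1$ points were shattered. They would lie on the graph of one $P$, and any $d$ of them would determine $P$. All their $d$-element subsets would then be traces of the nested sets $h_{P,r}$, which is impossible. So the VC dimension is at most $d$.

Let $\rho\le T(T-1)/(2n)\le1/2$ be the probability that $T$ uniform draws from $[n]$ contain a repetition. The adversary uses independent fair labels and one of two branches.

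- With probability $\rho$, it presents i.i.d. uniform instances conditioned on a repeated first coordinate.
- Otherwise, it draws $\phi$ uniformly, and draws $P$ with top coefficient $c_\phi$ and uniform remaining coefficients. It presents $x_t=(\phi(z_t),P(\phi(z_t)))$, using (6) with $N=T$.

In the second branch, the first coordinates form a uniform sequence without repetition. Overall they are therefore i.i.d. uniform. Given the branch and the first coordinates, the second coordinates are $(d-1)$-wise independent and uniform. Hence (2) holds with $k=d-1$ and $\sigma=1$.

In both branches, every learner has expected loss $T/2$. In the first, so does any fixed hypothesis. In the second, $h_{P,z^*}$ makes no mistakes. The expected regret is at least $(1-\rho)T/2\ge T/4$. ∎

### 4.2 Proof of Theorem 4.1(b)

Choose $\epsilon\in(0,1]$ with $1+\epsilon(2d+3)^d\le1/\sigma$. For large $T$, choose a prime $p$ between $\frac\epsilon2T^{d/(2d-1)}$ and $\epsilon T^{d/(2d-1)}$. Use the class (4) with $I=[p]$, $R=d+1$ and

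$$a_\iota=\Big(1,\frac{\iota\bmod p}p,\dots,\frac{\iota^{d-1}\bmod p}p\Big).$$

Draw independent fair labels, a uniform $\theta_0\in[0,1]^d$, and a uniform injection $\phi:[p]\to[T]$. Call the rounds in the image of $\phi$ *special*, and apply (6) to their labels in time order, with $N=p$. If $\phi(\iota)$ is the $s$-th special round, its instance is

$$\big(\iota,\ \langle a_\iota,\theta_0\rangle+2^{-p}z_s\big).$$

All other instances are independent and uniform.

Every learner has expected loss $T/2$. The hypothesis with parameter $\theta_0+2^{-p}z^*e_1$ is correct in all special rounds, and it is independent of the other labels. So the expected regret is at least $p/2$.

To check smoothness, fix $S$ with $1\le|S|\le d$. Decompose the law of $x_S$ according to its subset $S'$ of special rounds. The empty subset contributes density at most $1$.

Now let $|S'|=j\ge1$. The probability that these rounds receive $j$ prescribed indices is at most $(2/T)^j$, provided $T\ge2d$. Given $\phi$ and the labels, their second coordinates have Lebesgue density at most $p^{j-1}$. This is because, by the Vandermonde argument, the first $j$ coordinates of their vectors $a_\iota$ have determinant at least $p^{-(j-1)}$ in absolute value.

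Since $p\le\epsilon T^{j/(2j-1)}$ for $j\le d$, we have $p^{2j-1}\le\epsilon T^j$. The density of $x_S$ with respect to $\mathcal U^{|S|}$ is therefore at most

$$1+\sum_{j=1}^d\binom dj\Big(\frac{2(d+1)p}T\Big)^jp^{j-1}\le1+\epsilon(2d+3)^d\le\sigma^{-|S|}.\qquad∎$$

## Appendix A: Other Related Work

**Smoothed online learning.** The closest result is [HRS21, Theorem 3.1], whose decomposition into Hedge regret and cover error is our starting point. Block, Dagan, Golowich and Rakhlin [BDGR22] extended it to general base measures and real-valued classes. Oracle-efficient algorithms appear in [BDGR22, HHSY22], and unknown base measures are treated in [Bla25, VBRS26]. These papers, like [BP23, BK25, BSR26], constrain an adaptive adversary conditionally on its full history.

**Dependent data.** Voitovych, Shetty, Golowich and Rakhlin [VSGR26] allow strongly dependent processes that admit an approximate simulator, but generally do not allow adversarial labels. We assume no simulator and leave the labels unrestricted. Limited independence has also been used to derandomize geometric sampling [GR97]. We know of no earlier regret bound for general VC classes under Definition 1.1.

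## Appendix B: Construction of Thin Covers

We use two standard results.

- **Sauer's lemma** [Sau72]. For $N\ge d$, the class $\mathcal H$ has at most $(eN/d)^d$ restrictions to any set of at most $N$ points.
- **The $\epsilon$-net theorem** [HW87, BEHW89], applied to the class $\{h\triangle h'\}$ of VC dimension $O(d)$. There is an absolute constant $C_0$ such that, for each $r\ge2$, some set of at most $C_0dr\ln r$ points meets every $h\triangle h'$ of measure greater than $1/r$.

*Proof of Theorem 2.2.* Fix an integer $r\ge2$ and a net $Z$ as above, and let $C_1=C_0+2$. Choose one representative in $\mathcal H$ for each restriction to $Z$. Let $\pi(h)$ be the representative agreeing with $h$ on $Z$. Then

$$\mathcal U(h\triangle\pi(h))\le1/r\quad\text{for all }h,\qquad|\pi(\mathcal H)|\le(eC_1r\ln r)^d.\tag{7}$$

Let $\beta=\mathcal U^k(B_\pi)$, and draw $W_1,\dots,W_{kr}$ independently from $\mathcal U$. Say that $S\subseteq[kr]$ is *cut out* if $S=\{i:W_i\in h\triangle\pi(h)\}$ for some $h$.

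Fix $S$ of size $k$. With probability $\beta$ we have $W_S\in B_\pi$. In that case, take the first $h$ in a fixed enumeration whose error region contains these $k$ points. By (7), the remaining points all avoid this region with conditional probability at least $(1-1/r)^{kr}\ge4^{-k}$. The expected number of sets that are cut out is therefore at least

$$\binom{kr}k4^{-k}\beta\ge(r/4)^k\beta.$$

On the other hand, the restriction of $h$ to $Z$ determines $\pi(h)$. So the restriction of $h$ to $Z\cup\{W_1,\dots,W_{kr}\}$ determines the set it cuts out. This union has at most $C_1kr\ln r$ points. By Sauer's lemma and the inequality $(ek/d)^d\le e^k$, at most $e^k(C_1r\ln r)^d$ sets are cut out.

Comparing the two counts, and using $C_1\ln r\ge1$, gives

$$\beta\le(4e)^kr^{d-k}(C_1\ln r)^d\le\big(4eC_1\,r^{-1/\kappa}\ln r\big)^k.\tag{8}$$

Now set $w=4eC_1\kappa/\delta$ and $r=\lceil(2w\ln w)^\kappa\rceil$. Then $v=r^{1/\kappa}$ lies in $[2w\ln w,\,4w\ln w]$. The function $z/\ln z$ increases for $z\ge e$, and $2w\ln w\le w^2$, so $v/\ln v\ge w$. By (8),

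$$\beta^{1/k}\le4eC_1\kappa\,\frac{\ln v}v\le\delta.$$

Finally, (7) and $\ln\kappa\le\kappa$ give

$$\ln|\pi(\mathcal H)|\le d\big(\kappa\ln v+\ln(eC_1\kappa\ln v)\big)\le\kappa d\big(\ln v+\ln\ln v+O(1)\big).$$

Since $\ln v=\ell_\delta+O(\ln\ell_\delta)$ and $\ln\ell_\delta\ge1$, the size bound follows. ∎

## Appendix C: Proofs from Section 3

*Proof of Claim 3.4.* Let $f_s$ be the density of $u$ given the first $s$ labels, so $f_0=1$. Because $q_s$ is the median of $f_{s-1}$, label $s$ is fair given the earlier labels.

By Bayes' rule, $f_s(v)=(1\pm\gamma)f_{s-1}(v)$, with the plus sign exactly when the label equals $\mathbb I[q_s\le v]$. For each fixed $v$, this sign is conditionally fair. Hence $\mathbb E\int f_s^{1+\alpha}=\psi^s$, where

$$\psi=\frac{(1+\gamma)^{1+\alpha}+(1-\gamma)^{1+\alpha}}2\le1+\frac{\alpha(1+\alpha)}2\cdot\frac{\gamma^2}{1-\gamma^2}=1+\frac{\alpha(1+\alpha)\Lambda}n.$$

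The inequality follows from the binomial series, since $\big|\binom{1+\alpha}i\big|\le\binom{1+\alpha}2$ for $i\ge2$.

Hölder's inequality now gives

$$\Pr[|u-q_s|\le4\lambda]=\mathbb E\int_{|v-q_s|\le4\lambda}f_{s-1}(v)\,dv\le\psi^{\frac{s-1}{1+\alpha}}(8\lambda)^{\frac\alpha{1+\alpha}}\le\big(8\lambda e^{(1+\alpha)\Lambda}\big)^{\frac\alpha{1+\alpha}}.$$

Since $8\le e^{\alpha\Lambda}$, the right side is at most $\exp(-\alpha^2\Lambda/(1+\alpha))\le e^{-1/\alpha}\le\alpha$. ∎
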